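# The Limit Experiment for Adaptive Experimental Design with Arbitrary Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive experiments are often planned in a Gaussian model that reduces each batch to a few aggregates. When units carry contexts, such as text or predictions from a large language model (LLM), a design can do much more than that model allows. We determine how much. For any context space and any batched or sequential assignment rule, the local semiparametric problem is equivalent to a Gaussian experiment with the dimension of the target. Its information is the efficient information of the *realized cumulative* propensity score. A single policy that does not know the data distribution attains its optimal Bayes risk. For best-arm identification with $K$ arms, we obtain the exact regret constant under a diffuse prior. Independent proxies with correlation $\varrho$ remove a fraction $\varrho^2/2$ of the optimal sequential regret, against $\varrho^2(1-1/K)$ under uniform allocation. Batch aggregates are not sufficient: even with optimal context-dependent propensities, their worst-case budget overhead is $K^{1/2+o(1)}$.

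## 1 Introduction

An adaptive experiment uses early outcomes to decide which treatments later units receive. When treatment differences are comparable to sampling error, the design problem can be approximated by a Gaussian Markov decision process (MDP) (Adusumilli, 2021; Che and Namkoong, 2023). Shi and Li (2026) bring context into this approach. An LLM turns each context into proxy outcomes, each batch is summarized by a proxy aggregate and a residual aggregate, and one allocation vector is chosen per batch. Their analysis leaves two questions open.

The first is whether this is the right MDP. Their limit theorem covers policies that use only the aggregates and give all units in a batch the same assignment probabilities. A general policy can inspect every context and outcome, and can match arms to units. The usual semiparametric argument, which fixes one least favorable submodel, does not settle what such a policy can achieve. That submodel depends on the propensity score, which here changes over time and stays random in the limit.

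The second is how much context is worth. Shi and Li compare two regret upper bounds, both inherited from uniform allocation. This does not determine the gain under an optimal design.

**Contributions.** We answer both questions.

*First,* we identify the limit experiment (Theorem 1) and show that its Bayes risk is the exact asymptotic optimum, attained without knowledge of the distribution (Theorem 2). We assume no smoothness, no overlap, and no convergence of the propensities. The result covers any finite family of linear targets and any finite terminal decision.

*Second,* we compute the optimal Bayes simple regret under a diffuse prior (Theorem 3), and hence the exact value of proxies (Corollary 1).

*Third,* we price the two restrictions of the existing MDP. Ignoring context in assignment is harmless exactly when the conditional variance functions of the arms are proportional (Proposition 1). In the worst case it costs a budget factor $K^{1+o(1)}$. Using context in assignment but keeping only batch aggregates costs $K^{1/2+o(1)}$ (Theorem 4).

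## 2 Related Work

**Limits of adaptive experiments.** Hirano and Porter (2023) and Adusumilli (2021, 2023) derive Gaussian representations for parametric models and for nonparametric arm distributions. Che et al. (2024) give a contextual Gaussian limit for batch statistics in a parametric model. Higbee (2026) optimizes covariate-dependent two-wave designs, also in a parametric model, and uses a flat prior to reduce the state. To our knowledge, no earlier result gives the optimal risk when assignment depends on a general context and the outcome laws are unrestricted.

**Semiparametric efficiency.** Hahn et al. (2011) and Armstrong (2022) obtain the optimal variance for estimating a treatment effect. Li and Simchi-Levi (2026) bound the variance of locally unbiased estimators through the *expected* average propensity, and Shen et al. (2026) prove efficiency under a stability condition. Estimators based on pooled propensities appear in Hahn et al. (2011), Li and Owen (2024), and Zhang and van der Laan (2026). Li and Owen show that pooling improves on combining batch estimates when propensities have deterministic limits. We treat designs that react to the local parameter, for which a variance bound does not determine the risk.

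**Best-arm identification (BAI).** Adusumilli (2022) proves that Neyman allocation is minimax optimal for two arms. Kato et al. (2022) study context-dependent allocation for error exponents. Komiyama et al. (2024) show that large-budget Bayes simple regret is governed by near ties between two arms; see also Kato (2025). Theorem 3 uses that idea.

## 3 Problem Setup

Units are i.i.d. copies of $(X,Y_1,\dots,Y_K)$, with values in standard Borel spaces. The context $X$ contains everything known before assignment, including any LLM output. Assigning arm $a$ reveals only $Y_a$. Given known functions $R_a=R_a(X,Y_a)\in\mathbb R^q$, the target is
$$\psi(P)=\mathbb E_P\sum_{a=1}^K R_a .$$
In BAI, $q=K$ and $R_a$ is $Y_a$ times the $a$th unit vector. The values of treatment rules $f_1,\dots,f_q$ correspond to $R_{a,i}=Y_a\mathbf 1\{f_i(X)=a\}$.

Fix a baseline law $P_0$. Since only one potential outcome is observed, we take them to be conditionally independent given $X$ under $P_0$. This places no restriction on observable laws. Under $P_0$, define
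$$m_a(x)=\mathbb E[R_a\mid X=x],\qquad \Omega_a(x)=\mathrm{Cov}(R_a\mid X=x),$$
$$\Sigma=\mathrm{Cov}\Big(\sum_a m_a(X)\Big),\qquad M=\sum_a\mathbb E\,\Omega_a(X).$$

**Assumption 1.** $\psi(P_0)=0$, $\mathbb E\|R_a\|^4<\infty$ for all $a$, and $M$ is positive definite.

A *score* is a bounded function $g$ of $(X,Y_1,\dots,Y_K)$ with mean zero. At budget $n$, the data follow $dP_{n,g}=(1+g/\sqrt n)\,dP_0$. Then $\psi(P_{n,g})=h(g)/\sqrt n$, where
$$h(g)=\mathbb E\Big[g\sum_aR_a\Big].$$
For the finitely many $n$ with $\sqrt n<\|g\|_\infty$, set $P_{n,g}=P_0$. The local parameter of interest is $h(g)$. The rest of $g$ is an infinite-dimensional nuisance.

We consider two protocols.

- **Batched.** Batch $t=0,\dots,T-1$ has $b_tn$ units, where the $b_t>0$ are fixed and sum to one. All its contexts are seen before assignment, and all its outcomes afterward.
- **Sequential.** Each unit's context is seen, its arm is chosen, and its outcome is observed before the next unit arrives.

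Both allow a uniformly randomized pilot of $n_0=o(n)$ additional units. A policy $\pi$ is any measurable, possibly randomized rule that assigns arms and then outputs a decision $\hat d$ in a finite set. It may depend on $P_0$ unless we say otherwise. Matching, rerandomization and deterministic assignment are all permitted. Write $L^\pi_{n,g}$ for the law of $\hat d$.

## 4 The Pooled Gaussian Experiment

### 4.1 Exposure and Pooled Information

A *design* is a measurable map $e$ from contexts to the simplex $\Delta_K$. After designs $e_0,\dots,e_{t-1}$, the *exposure* and the elapsed budget are
$$w_{t,a}(x)=\sum_{v<t}b_v\,e_{v,a}(x),\qquad C_t=\sum_{v<t}b_v .$$
For an exposure $w$ and a fraction $c$ of contexts seen, let
$$V(w,c)=\sum_a\mathbb E\Big[\frac{\Omega_a(X)}{w_a(X)}\Big]+\frac{\Sigma}{c},\qquad \mathcal I(w,c)=\lim_{\delta\downarrow0}V(w+\delta,c+\delta)^{-1}.$$
The limit is monotone. The matrix $V$ is the classical efficiency bound for a nonadaptive experiment. The map $\mathcal I$ is nondecreasing in the semidefinite order and homogeneous of degree one. Moreover,
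$$\mathcal I(w,c)\preceq \|w\|_\infty M^{-1}.\tag{1}$$

Pooled information does not add across batches. Suppose one batch tries arm $a$ only on half of the context space, and the next tries it only on the other half. Neither batch identifies the mean of arm $a$, but together they do.

### 4.2 The Limit Experiment

Call an observation from $\mathcal N(Ah,A)$ a *signal with information $A$*.

**Definition 1 (Pooled Gaussian experiment).** The parameter is $h\in\mathbb R^q$. In batch $t$, the policy

1. observes a signal $J_t$ with information $\mathcal I(w_t,C_{t+1})-\mathcal I(w_t,C_t)$;
2. chooses a design $e_t$;
3. observes a signal $G_t$ with information $\mathcal I(w_{t+1},C_{t+1})-\mathcal I(w_t,C_{t+1})$.

These laws are conditional on the past. In the sequential version, the policy fixes any $T$ in advance, uses $b_t=1/T$, and chooses $e_t$ before seeing $J_t$. Write $L^\gamma_h$ for the decision law of a policy $\gamma$.

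**Theorem 1 (Limit experiment).** Under Assumption 1, the following hold in either protocol.

(a) For every $\varepsilon>0$, there is a Markov kernel $h\mapsto\Lambda_h$ into a finite-dimensional space of scores, with $\Lambda_h$ concentrated on $\{g:h(g)=h\}$, that has the following property. Every policy $\pi$ at budget $n$ has a counterpart $\gamma$ in Definition 1 such that
$$\Big\|\int L^\pi_{n,g}\,\Lambda_h(dg)-L^\gamma_h\Big\|_{\mathrm{TV}}\le\varepsilon\|h\|+\eta_n(h)\qquad\text{for all }h.$$
Here $\eta_n(h)\to0$ for each $h$, and $\eta_n$ does not depend on $\pi$.

(b) For every policy $\gamma$ in Definition 1, there are policies $\pi_n$ with $L^{\pi_n}_{n,g}\to L^\gamma_{h(g)}$ for every score $g$.

The proof is in Appendices A.1–A.3. Part (a) says that no policy can outperform the Gaussian experiment for all values of the nuisance. Part (b) says that every Gaussian policy can be realized whatever the nuisance is. Neither part involves a loss, so the theorem applies to testing and ranking as well as selection. The context enters only through $\Sigma$ and the joint law of $(\Omega_a(X))_a$.

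### 4.3 Optimal Bayes Risk

Let $\nu$ be a prior on $h$, and let $\ell(d,h)\ge0$ be a loss with $\int\max_d\ell(d,h)\,\nu(dh)<\infty$. Let $\mathcal V(\nu)$ be the infimum of the Bayes risk in Definition 1. Let $\Gamma(\nu)$ be the set of priors $\Lambda$ on finite-dimensional spaces of scores under which $h(g)\sim\nu$. Put
$$\mathfrak R_n(\pi,\Lambda)=\int\mathbb E^\pi_{n,g}\,\ell(\hat d,h(g))\,\Lambda(dg).$$

**Theorem 2 (Exact optimum).** Under Assumption 1, in either protocol,
$$\sup_{\Lambda\in\Gamma(\nu)}\ \liminf_{n\to\infty}\ \inf_\pi\ \mathfrak R_n(\pi,\Lambda)=\mathcal V(\nu).$$
If $n_0\to\infty$, there is one sequence $\pi_n^*$, not depending on $P_0$ or $\Lambda$, such that
$$\limsup_{n\to\infty}\mathfrak R_n(\pi^*_n,\Lambda)\le\mathcal V(\nu)$$
for every $P_0$ satisfying Assumption 1 and every $\Lambda\in\Gamma(\nu)$.

The proof is in Appendix A.4, and the policy is Algorithm 1. Thus $\mathcal V(\nu)$ is the best guarantee available to a researcher who specifies a prior on the targets only.

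If $\nu$ is Gaussian with precision $Q$, the posterior is Gaussian with precision $Q+\mathcal I(w,c)$. The state of the resulting MDP consists of the posterior mean and the exposure function $w$.

## 5 Theoretical Analysis of Best-Arm Identification

From now on, $K\ge2$ and $\ell(a,h)=\max_bh_b-h_a$. Let $\mu_a(x)$ and $\sigma_a^2(x)$ be the conditional mean and variance of $Y_a$, and let $s_a^2=\mathbb E\sigma_a^2(X)$. We use the convention $0/0=0$.

### 5.1 The Value of Context

Let $\beta=b_0$ in the batched protocol and $\beta=0$ in the sequential protocol. Define
$$v_{ab}(w)=\mathbb E\Big[\frac{\sigma_a^2}{w_a}+\frac{\sigma_b^2}{w_b}\Big]+\mathrm{Var}(\mu_a-\mu_b),$$
$$W(\beta)=\inf_{e_0}\binom K2^{-1}\sum_{a<b}\inf_e\,v_{ab}\big(\beta e_0+(1-\beta)e\big).$$
Let $c_K$ be the expected maximum of $K$ independent standard normal variables.

**Theorem 3 (Diffuse-prior regret).** For $\nu_\tau=\mathcal N(0,\tau^2\mathrm{Id})$,
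$$\lim_{\tau\to\infty}\tau\,\mathcal V(\nu_\tau)=\frac{c_K}{4}W(\beta).$$
In particular, $W(0)$ is the average over pairs of $\mathbb E(\sigma_a+\sigma_b)^2+\mathrm{Var}(\mu_a-\mu_b)$.

**Corollary 1 (Value of proxies).** Let $X=(\tilde Y_1,\dots,\tilde Y_K)$, where the pairs $(Y_a,\tilde Y_a)$ are i.i.d. bivariate normal with correlation $\varrho\in(-1,1)$. As $\tau\to\infty$, the ratio of the optimal regrets with and without proxies tends to
$$1-\varrho^2\Big(1-\frac\beta K-\frac{1-\beta}2\Big).$$

The proofs are in Appendix A.5. At $\beta=1$ this is the factor $1-\varrho^2(1-1/K)$ of Shi and Li (2026). Under full adaptivity it is $1-\varrho^2/2$ for every $K$. Adaptivity and proxies are therefore partial substitutes. Once sampling concentrates on two arms, true outcomes already cover half of the units for each.

### 5.2 The Cost of Restricted Designs

Call a policy *context-blind* if its designs are constant in $x$. It may still use contexts for estimation. This gives the experiment of Shi and Li with the ideal proxies $\mu_a(X)$, their full covariance, and no prior information on their means.

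**Proposition 1.** Suppose $\sigma_a(X)=s_af(X)$ almost surely, for one function $f$ and all $a$. Then restricting to context-blind policies leaves $\mathcal V(\nu)$ unchanged for every prior and protocol. Otherwise, the restriction strictly increases the sequential value $\mathcal V(\nu_\tau)$ for all large $\tau$.

A natural remedy is to let designs depend on $x$ and to summarize each batch by its augmented inverse-propensity aggregates. These are the batch means of $\mu_a(X)$ and of $\mathbf 1\{A=a\}(Y_a-\mu_a(X))/e_{t,a}(X)$, where $A$ is the assigned arm. Let
$$i_a(e)=1\big/\,\mathbb E[\sigma_a^2/e_a].$$
The precisions of the residual aggregates add across batches. Accordingly, define the *aggregate experiment* as in Definition 1, but with cumulative information
$$\big(\mathrm{diag}(1/y_a)+\Sigma/c\big)^{-1},\qquad y_a=\sum_tb_t\,i_a(e_t),\tag{2}$$
extended to $y_a=0$ by continuity. The pooled experiment has the same form with $y_a=i_a(\sum_tb_te_t)$.

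Work in the sequential version, and give a restricted class the budget $H$ by setting $b_t=H/T$. Its *overhead* is the infimum of those $H$ for which its value is at most $\mathcal V(\nu)$, for every $K$-armed $P_0$ and every $\nu$.

**Theorem 4 (Overheads).** For all sufficiently large $K$,
$$\frac{K}{16\log K}\le H_K^{\mathrm{blind}}\le K,\qquad\qquad \frac{\sqrt K}{(\log K)^9}\le H_K^{\mathrm{agg}}\le2\sqrt K .$$
The upper bounds hold for every $K$.

The proofs are in Appendices A.6 and A.7. The second lower bound holds even with known conditional moments and optimally chosen propensities. Pooling lets an experiment collect most of the evidence for all arms in parallel, and then complete it quickly for arms chosen one after another. The construction uses a strongly dependent prior. We do not claim this separation for independent priors.

## 6 Conclusion

Adaptive design with arbitrary contexts reduces to a Gaussian experiment driven by cumulative exposure. The reduction gives the optimal Bayes risk, the value of proxies, and the cost of planning with batch aggregates.

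The limit holds $K$ and the context law fixed, and we give no convergence rate. Convergence can be slow for rich contexts; compare Cytrynbaum (2026). Algorithm 1 establishes attainability and is not computationally efficient. Adapting residual horizon optimization to the state $w$ is a natural next step.

## Appendix A. Proofs

Throughout, $\lambda=\|M^{-1}\|$, and $A^+$ is the pseudoinverse of a matrix $A$. Partitions of the context space are finite and come from a fixed countable algebra that generates its $\sigma$-field. When choosing a partition for a given $P_0$, we merge null cells into other cells. We write $p_j$ for the probability of cell $j$, and $\bar\Sigma$ for the covariance of $\mathbb E[\sum_am_a(X)\mid\text{cell}]$. Note that $\bar\Sigma\preceq\Sigma$.

### A.1 Two Gaussian Lemmas

In an *information experiment*, a policy's successive actions determine matrices $0=A_0\preceq A_1\preceq\cdots$. Step $k$ reveals a signal with information $A_k-A_{k-1}$. In the sequential version of Definition 1, we treat the sufficient statistic $J_t+G_t$ as one step.

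The first lemma is a sequential form of the comparison of Hansen and Torgersen (1974). It requires domination of cumulative information only.

**Lemma 1 (Domination).** Suppose the actions of one information experiment can be translated, without looking ahead, into actions of a second so that $A_k\preceq A_k'+\varepsilon\,\mathrm{Id}$ at every step. Then every policy in the first has a counterpart in the second whose decision law differs by at most $\frac12\sqrt\varepsilon\,\|h\|$ in total variation.

*Proof.* A signal $Z$ with information $A+B$, where $A,B\succeq0$, can be split. Let $Z_1=A(A+B)^+Z+\xi$, with $\xi\sim\mathcal N(0,A-A(A+B)^+A)$ independent of $Z$. Computing means and covariances shows that $Z_1$ and $Z-Z_1$ are independent signals with information $A$ and $B$.

Give the simulator an initial reserve signal with information $\varepsilon\,\mathrm{Id}$. At step $k$, it adds its new signal to the reserve, splits off information $A_k-A_{k-1}$, and passes that part to the original policy. Actions depend only on the parts passed on. By induction, given those parts, the reserve is a signal with information $\varepsilon\,\mathrm{Id}+A_k'-A_k\succeq0$. The simulation is therefore exact.

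Finally, replace the initial reserve by a draw from $\mathcal N(0,\varepsilon\,\mathrm{Id})$. By Pinsker's inequality, this costs at most $\frac12\sqrt\varepsilon\|h\|$. ∎

The second lemma removes the nuisance with a diffuse prior, as in the Hunt–Stein theorem.

**Lemma 2 (Nuisance elimination).** Consider an information experiment for $\theta\in\mathbb R^D$, and let $\Psi$ be a $q\times D$ matrix of rank $q$. Given $h$, draw $\theta=\Psi^+h+\zeta$, where $\zeta$ is centered Gaussian on $\ker\Psi$ with covariance $\delta^{-1}\mathrm{Id}$. The law of the history given $h$ can be generated exactly from an information experiment for $h$ with the same actions and with
$$\tilde A_k\preceq\big(\Psi(A_k+\delta\,\mathrm{Id})^{-1}\Psi^\top\big)^{-1}.$$

*Proof.* Let $S_k$ be the sum of the first $k$ signals. Relative to $\theta=0$, the likelihood of $h$ is $\mathbb E_\zeta\exp(\theta^\top S_k-\frac12\theta^\top A_k\theta)$. Its logarithm is quadratic in $h$ with Hessian $-\tilde A_k$, where
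$$h^\top\tilde A_kh=\min_{\zeta\in\ker\Psi}\{\theta^\top A_k\theta+\delta\|\zeta\|^2\}\le\min_{\Psi\theta=h}\theta^\top(A_k+\delta\,\mathrm{Id})\theta .$$
This gives the stated bound and shows that $\tilde A_k$ depends only on $A_k$.

Given $h$ and the past, $\zeta$ is Gaussian, with mean affine in $h$ and covariance free of $h$. Hence the next signal $Z$ has a law $\mathcal N(z+Bh,Q)$. These laws are mutually absolutely continuous, so the range of $B$ lies in that of $Q$. Therefore $B^\top Q^+(Z-z)$ is sufficient and is a signal with information $B^\top Q^+B$. Comparing Hessians gives $B^\top Q^+B=\tilde A_k-\tilde A_{k-1}$. By sufficiency, $Z$ can be generated from this signal without knowing $h$. ∎

### A.2 Proof of Theorem 1(a)

Fix $\kappa\in(0,1/2)$, and put $\delta=\kappa^2/(2K)$.

*Step 1: a finite submodel.* Represent $Y_a$ as a measurable function of $(X,U_a)$, where the $U_a$ are independent uniform variables that are independent of $X$. Partition the contexts into cells and $[0,1]$ into equal dyadic bins. Let $\underline R_a$ be the conditional mean of $R_a$ given the cell of $X$ and the bin of $U_a$. Define
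$$\underline\Omega_{aj}=\mathrm{Cov}(\underline R_a\mid j),\qquad \underline M=\sum_{a,j}p_j\underline\Omega_{aj},\qquad \underline V(w,c)=\sum_{a,j}\frac{p_j\underline\Omega_{aj}}{w_a(j)}+\frac{\bar\Sigma}c .$$
Jensen's inequality gives $\underline\Omega_{aj}\preceq\mathbb E[\Omega_a\mid j]$. By $L^2$ martingale convergence, we can choose the partitions so that
$$M-\underline M\preceq\frac{\kappa^2}{K+1}M,\qquad \Sigma-\bar\Sigma\preceq\frac{\kappa^2}{K+1}M.\tag{3}$$

Take an $L^2$-orthonormal basis made of the following blocks. Block $0$ spans the centered functions of the cell. Block $(a,j)$ spans the centered functions of the bin of $U_a$, multiplied by the indicator of cell $j$. Let $g_\theta$ be the function with coefficients $\theta$ in this basis.

Tilting by $1+g_\theta/\sqrt n$ induces $P_{n,g}$ with $g=\mathbb E[g_\theta\mid X,Y_1,\dots,Y_K]$. Moreover $h(g)=\Psi\theta$, where the blocks of $\Psi$ satisfy, by Parseval's identity,
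$$\Psi_0\Psi_0^\top=\bar\Sigma,\qquad \Psi_{aj}\Psi_{aj}^\top=p_j\underline\Omega_{aj}.$$
By (3), $\Psi$ has rank $q$. Let $\Lambda_h$ be the law of $g$ when $\theta$ is drawn as in Lemma 2.

Under the tilt, the law of $X$ given its cell is free of $\theta$. The law of the bin of $U_a$ given $X$ depends only on the cell, and $U_a$ is uniform within its bin. Hence any policy can be simulated from independent i.i.d. lists: one list of cell labels, and one list of bins for each $(a,j)$.

*Step 2: from lists to Brownian motions.* We use a standard consequence of the multinomial local limit theorem and Scheffé's lemma; Carter (2002) gives a quantitative version. Let $\varphi$ be an orthonormal basis of the centered functions for a positive law on a finite set, and let $\theta_N\to\theta$. Then $\lceil yN\rceil$ draws with density $1+\theta_N^\top\varphi/\sqrt N$ can be generated from $\mathcal N(y\theta,y\,\mathrm{Id})$ with total variation error tending to zero. The kernel is free of $\theta$: it rescales, rounds to a count vector, and orders at random.

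The label list has this form with $N=n$ and parameter $\theta_0$. List $(a,j)$ has it with $N=np_j$ and a parameter tending to $\theta_{aj}$.

Take independent Brownian motions $B_0$ and $B_{aj}$ with drifts $\theta_0$ and $\theta_{aj}$. Cut each into blocks of length $\delta/4$, up to time $2$, and convert each block into list entries. There are finitely many blocks. So the whole array is generated with an error that tends to zero for each $\theta$ and does not depend on the policy.

Consider the experiment that, in state $(w,c)$, has revealed $B_0$ up to time $c+\delta$ and $B_{aj}$ up to time $w_a(j)+\delta$. Brownian bridges are free of $\theta$, so this is an information experiment. Its information is diagonal, with entries $c+\delta$ and $w_a(j)+\delta$. We run $\pi$ inside it as follows.

- In the batched protocol, generate the contexts of batch $t$ in state $(w_t,C_{t+1})$ and obtain the assignments from $\pi$. Let $e_{t,a}(j)$ be the fraction of the batch's cell-$j$ units assigned to $a$. Then read their outcomes in state $(w_{t+1},C_{t+1})$.
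- In the sequential protocol, split the units into $T=\lceil8/\delta\rceil$ periods of equal size, up to rounding. Simulate all of period $t$ in state $(w_t,C_t)$. Then define $e_t$ by the same fractions.

With probability tending to one, each cell count in each batch or period is within $np_j\delta/(8T)$ of $np_jb_t$. On this event, the simulation in state $(w,c)$ needs at most $np_j(w_a(j)+\delta/4)+n_0$ entries of list $(a,j)$. The complete blocks supply at least $np_j(w_a(j)+3\delta/4)$. The label list is covered in the same way. If a list runs out, continue arbitrarily.

The total error tends to zero for each $\theta$, uniformly in $\pi$. Integrating it over $\zeta$ defines $\eta_n(h)\to0$.

*Step 3: comparison with pooled information.* By Lemma 2, the experiment of Step 2 can be generated from one for $h$ whose information in state $(w,c')$ is at most $\underline V(w+2\delta,c'+2\delta)^{-1}$.

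Translate each design $e$ into $(1-\kappa)e+\kappa/K$. If $\sum_aw_a=c\le c'$, the new exposure is $w'=(1-\kappa)w+\kappa c/K$. We claim that
$$\underline V(w+2\delta,c'+2\delta)^{-1}\preceq\mathcal I(w',c')+6\kappa\lambda\,\mathrm{Id}.\tag{4}$$

If $c\le\kappa$, the left side is at most $2\kappa\underline M^{-1}\preceq4\kappa\lambda\,\mathrm{Id}$. This case includes the initial revelation.

If $c>\kappa$, then $(1-\kappa)(w+2\delta)\le w'$ and $(1-\kappa)(c'+2\delta)\le c'$. Since $\kappa c/K\le w'\le c$, (3) gives
$$V(w',c')-\underline V(w',c')\preceq\Big(\frac K\kappa+1\Big)\frac{\kappa^2}{K+1}\,\frac Mc\preceq\kappa V(w',c').$$
Hence $\underline V(w+2\delta,c'+2\delta)\succeq(1-\kappa)^2V(w',c')$. Now (4) follows from (1) and $(1-\kappa)^{-2}\le1+6\kappa$.

Lemma 1 gives a policy $\gamma$ with additional error $\frac12\sqrt{6\kappa\lambda}\,\|h\|$. Choose $\kappa$ small. ∎

### A.3 Proof of Theorem 1(b)

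A *simple policy* uses a partition and finitely many strictly positive rational designs that are constant on cells. In the sequential protocol it also fixes $T$. It assigns units independently according to the current design. After each step, from the first outcomes onward, it computes
$$\hat h=\sqrt n\sum_j\hat p_j\sum_a\bar R_{aj}.\tag{5}$$
Here $\hat p_j$ is the frequency of cell $j$ among all contexts seen, and $\bar R_{aj}$ averages all observations so far from arm $a$ in cell $j$. Pilot units are excluded, and empty averages are zero.

Given the past designs, the probabilities of the next design or final decision are continuous functions of the past estimates. We take these functions from a fixed countable family that is dense for locally uniform convergence. Thus there are countably many simple policies.

Let $\Xi_{aj}=\mathrm{Cov}(R_a\mid j)$. Let $\phi$ collect the $p_j$, $\mathbb E[R_a\mid j]$ and $\Xi_{aj}$, and put
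$$\overline V(w,c)=\sum_{a,j}\frac{p_j\Xi_{aj}}{w_a(j)}+\frac{\bar\Sigma}c .$$
Let $\overline L^\pi_{h,\phi}$ be the decision law when, along each fixed sequence of designs, the estimates are jointly Gaussian with mean $h$, and the covariance of any two is $\overline V$ at the later step. This law is continuous in $(h,\phi)$.

In an information experiment, the estimates $A_k^{-1}S_k$ have mean $h$ and covariance $A_{k'}^{-1}$ for $k\le k'$ along any fixed action sequence. So $\overline L^\pi_{h,\phi}$ is the law of $\pi$ in the *cell experiment*, whose cumulative information is $\overline V^{-1}$ (and zero before the first outcomes).

**Lemma 3.** Fix a simple $\pi$ and an integer $k$. Then $\|L^\pi_{n,g}-\overline L^\pi_{h(g),\phi}\|_{\mathrm{TV}}\to0$, uniformly over $\|g\|_\infty\le k$ and over baselines with $\psi(P_0)=0$, $\mathbb E\|R_a\|^4\le k$ and $\min_jp_j\ge1/k$.

*Proof.* By compactness, it suffices to consider sequences of baselines and scores along which $\phi$ and $h(g)$ converge. Generate outcomes from i.i.d. lists indexed by $(a,j)$, independent of the cell labels.

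Along a fixed design sequence, the number of entries used from list $(a,j)$ is $np_jw_a(j)+o_p(n)$. The fourth-moment bound gives the triangular-array invariance principle. Jointly over all steps,
$$\hat h-h\ \Rightarrow\ \sum_{a,j}\frac{Z_{aj}(p_jw_a(j))}{w_a(j)}+\frac{Z_0(c)}c,$$
where $Z_{aj}$ and $Z_0$ are independent Brownian motions with covariances $\Xi_{aj}$ and $\bar\Sigma$. For $(w,c)\le(w',c')$, the covariance of the two limits is $\overline V(w',c')$.

The probability of a given design sequence and decision is the expectation of a product of bounded continuous functions of these fixed-sequence estimates. It therefore converges. Sum over the finitely many sequences. ∎

**Lemma 4.** For every $\gamma$ and $k$, some simple policy $\pi$ with all $p_j>0$ satisfies $\|\overline L^\pi_{h,\phi}-L^\gamma_h\|_{\mathrm{TV}}\le1/k$ whenever $\|h\|\le k$.

*Proof.* Fix $\kappa\in(0,1/2)$. Let $F_{aj}=\mathbb E[\Omega_a^{1/2}\mid j]$ and
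$$D_{aj}=\Xi_{aj}-F_{aj}^2=\mathrm{Cov}(m_a\mid j)+\mathbb E[(\Omega_a^{1/2}-F_{aj})^2\mid j]\succeq0.$$
By martingale convergence, some partition has $\sum_{a,j}p_jD_{aj}\preceq\kappa^2M/(2K)$.

Translate each design $e$ into a design $e'$ on a fixed rational grid with
$$e'_a(j)\ge(1-\kappa)\mathbb E[e_a\mid j]+\kappa/(2K).$$
Let $w$ and $w'$ be the two exposures, with total $c\in(0,c']$. Let $0<\delta\le\kappa c/(2K)$, so that $w_a'(j)\ge(1-\kappa)\mathbb E[w_a+\delta\mid j]$. The Cauchy–Schwarz inequality gives
$$\frac{F_{aj}^2}{\mathbb E[w_a+\delta\mid j]}\preceq\mathbb E\Big[\frac{\Omega_a}{w_a+\delta}\ \Big|\ j\Big].$$
Consequently,
$$\overline V(w',c')\preceq\frac1{1-\kappa}\sum_a\mathbb E\frac{\Omega_a}{w_a+\delta}+\frac{\kappa M}c+\frac\Sigma{c'}\preceq(1+4\kappa)\,V(w+\delta,c'+\delta).$$
Since $\overline V\succeq M$, we obtain $\mathcal I(w,c')\preceq\overline V(w',c')^{-1}+4\kappa\lambda\,\mathrm{Id}$. When $c=0$, both experiments have zero information. By Lemma 1, a policy in the cell experiment reproduces $L_h^\gamma$ to within $\sqrt{\kappa\lambda}\,\|h\|$.

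Integrate out this policy's private randomization given its observed history. This expresses its action probabilities as measurable functions of past designs and estimates, free of $h$. Along each design sequence, approximate these functions by members of the countable family, in $L^2$ under $h=0$. The likelihood ratios are bounded in $L^2$ for $\|h\|\le k$, so the approximation is uniform over that set. Choose $\kappa$ small. ∎

For each $k$, take the policy of Lemma 4. Let $k=k_n\to\infty$ so slowly that the error in Lemma 3 over $\|g\|_\infty\le k_n$ tends to zero. This proves (b). ∎

### A.4 Proof of Theorem 2

*Lower bound.* Let $\bar\ell(h)=\max_d\ell(d,h)$ and $\Lambda=\int\Lambda_h\,\nu(dh)$. Theorem 1(a) and dominated convergence give
$$\liminf_n\inf_\pi\mathfrak R_n(\pi,\Lambda)\ge\mathcal V(\nu)-\int\bar\ell(h)\min(1,\varepsilon\|h\|)\,\nu(dh).$$
The last term vanishes as $\varepsilon\to0$.

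*Upper bound.* For a simple policy, let $\mathcal R(\pi,\phi)$ be its Bayes risk under $\overline L^\pi_{h,\phi}$. This is continuous in $\phi$. By Lemma 4, its infimum over simple policies with positive cells is at most $\mathcal V(\nu)$. Together with Lemma 3, this proves the equality in the theorem.

Now consider Algorithm 1 at a fixed level $k\ge3$. There is an $n(k)$ such that, for $n\ge n(k)$ and every baseline with fourth moments at most $k$, the following hold.

1. The errors in Lemma 3 for $\pi^1,\dots,\pi^k$ are at most $1/k$.
2. With $P_0$-probability at least $1-1/k$, every retained policy has $\min_jp_j\ge1/k$ and $|\mathcal R(\pi,\hat\phi)-\mathcal R(\pi,\phi)|\le1/k$, and every one of the $k$ policies with $\min_jp_j\ge3/k$ is retained.

Item 2 follows from $n_0\to\infty$, Chebyshev's inequality, and uniform continuity on compact sets. Take $n(k)$ strictly increasing, and let $k_n=\max\{k:n(k)\le n\}$. This sequence does not depend on $P_0$.

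Fix $P_0$ and $\Lambda$. For each $g$, the $\chi^2$ divergence between the pilot laws under $P_{n,g}$ and $P_0$ is at most $(1+\|g\|_\infty^2/n)^{n_0}-1\to0$. We may therefore draw the pilot from $P_0$. Let $\hat\pi$ be the selected policy. Items 1 and 2 and dominated convergence yield
$$\mathfrak R_n(\pi_n^*,\Lambda)=\mathbb E_{P_0}\mathcal R(\hat\pi,\phi)+o(1)\le\mathcal R(\pi,\phi)+o(1)$$
for every fixed simple $\pi$ with positive cells. Take the infimum over $\pi$. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Under $\nu_\tau$, consider the subdensity of $h_a-h_b$ on the event that $a$ and $b$ are the top two arms. Multiplied by $\tau$, it is uniformly bounded and converges locally uniformly to
$$\int\varphi^2\Phi^{K-2}=\frac{c_K}{K(K-1)}.\tag{6}$$
The equality follows by integrating $c_K=K\int x\varphi\Phi^{K-1}$ by parts.

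*Upper bound.* Suppose $\beta>0$. Choose nearly optimal designs $e_0$ and $e^{ab}$ in $W(\beta)$. Mixing with the uniform design, we may assume that they are bounded away from zero. Write $v_{ab}$ for the resulting variances.

Use $e_0$ first, and select the two arms $a,b$ with the largest estimates $A_k^{-1}S_k$. Use $e^{ab}$ thereafter, and recommend whichever of the two has the larger final estimate.

Along each fixed design sequence, the estimates are Gaussian with mean $h$ and bounded variance. Fix $h$ with top two arms $a,b$. Let $x$ be their gap, and let $z$ be the gap between the first and third arms. Selecting $\{a,b\}$ and then ordering them wrongly contributes at most $x\Phi(-x/\sqrt{v_{ab}})$ to the regret.

Every other mistake requires an arm with gap at least $z$ to beat the best arm in the first or final estimate. The regret is then at most that arm's gap. These mistakes contribute at most $\alpha_1e^{-\alpha_2z^2}$, for positive constants $\alpha_1,\alpha_2$. The prior mean of this bound is $O(\tau^{-2})$, and the term is absent if $K=2$.

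Since $\int|x|\Phi(-|x|/\sqrt v)\,dx=v/2$, (6) gives $\limsup\tau\mathcal V(\nu_\tau)\le c_KW(\beta)/4$. In the sequential protocol, take $\beta=1/T$ and use $W(1/T)\le W(0)/(1-1/T)$.

*Lower bound.* By (1), the first design $e_0$ is chosen with zero information, so we may condition on it. Fix $\kappa\in(0,1/2)$, and set
$$e_0'=(1-\kappa)e_0+\kappa/K,\qquad v^*_{ab}=(1-\kappa)^2\inf_ev_{ab}\big(\beta e_0'+(1-\beta)e\big).$$
These numbers lie in a compact subinterval of $(0,\infty)$ that does not depend on $e_0$. Their average is at least $(1-\kappa)^2W(\beta)$.

For a terminal exposure $w$, let $w'=(1-\kappa)w+\kappa/K$. Then $\mathcal I(w,1)\preceq\mathcal I(w',1)/(1-\kappa)$ and $\mathcal I(w',1)\succeq(KM/\kappa+\Sigma)^{-1}$. So, for all sufficiently large $\varsigma$ and every $w$,
$$\mathcal I(w,1)+\varsigma^{-2}\mathrm{Id}\preceq(1-\kappa)^{-2}\mathcal I(w',1).\tag{7}$$

Write $h=h'+\xi$, where $h'$ and $\xi$ are independent centered Gaussians and $\xi$ has covariance $\varsigma^2\mathrm{Id}$. Condition on $h'$. Suppose $x=h'_a-h'_b\in[-D,D]$, and every other coordinate of $h'$ is below both by at least $\sqrt\tau$. These events are disjoint across pairs, and the limit (6) still applies to them.

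On such an event, replace any recommendation outside $\{a,b\}$ by $a$. The original regret is at least the resulting two-arm regret minus $\sum_{i\ne a,b}(h_i-h_a)_+$. The latter has conditional mean $o(1)$.

Apply Lemma 2 to the scalar target $h_a-h_b$ with $\delta=\varsigma^{-2}$, after subtracting the known $h'$. By (7), the scalar information never exceeds $1/v^*_{ab}$. By Lemma 1, the two-arm regret is at least that of a single observation of $h_a-h_b$ with variance $v^*_{ab}$. That regret is
$$r(x)=\tfrac12\Big(\mathbb E\big|x+\sqrt{2\varsigma^2}\,Z\big|-\mathbb E\big|x+\sqrt{2\varsigma^2-u}\,Z\big|\Big),\qquad u=\Big(\frac1{v^*_{ab}}+\frac1{2\varsigma^2}\Big)^{-1},$$
with $Z$ standard normal. The identity $\int(\mathbb E|x+\sigma Z|-|x|)\,dx=\sigma^2$ gives $\int r=u/2$.

Sum over pairs. Then let $\tau\to\infty$, $D\to\infty$, $\varsigma\to\infty$ and $\kappa\to0$, in that order. The first three limits are uniform in $e_0$. This proves the lower bound.

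The formula for $W(0)$ follows by minimizing pointwise, with $e_a:e_b=\sigma_a:\sigma_b$. ∎

*Corollary 1.* Let $s^2=\mathrm{Var}\,Y_a$ and $\omega=\beta/K+(1-\beta)/2$. Here $\sigma_a^2=s^2(1-\varrho^2)$ and $\mathrm{Var}(\mu_a-\mu_b)=2s^2\varrho^2$. For any admissible exposure,
$$\mathbb E\Big[\frac1{w_a}+\frac1{w_b}\Big]\ge\frac4{\beta\,\mathbb E[e_{0,a}+e_{0,b}]+1-\beta}.$$
By Jensen's inequality, the average of the right side over pairs is at least $2/\omega$. Equality holds for uniform $e_0$ followed by an equal split. Hence $W(\beta)=2s^2[(1-\varrho^2)/\omega+\varrho^2]$. Without proxies it is $2s^2/\omega$, and the ratio is $1-\varrho^2(1-\omega)$. ∎

### A.6 Proof of Proposition 1

If $\sigma_a=s_af$, then $\mathbb Ef^2=1$, and Jensen's inequality gives
$$\mathbb E\frac{\sigma_a^2}{w_a+\delta}\ge\frac{s_a^2}{\mathbb E[f^2w_a]+\delta}.$$
So replacing each $e_t$ by the constant design $\mathbb E[f^2e_t]$ never lowers cumulative information. Apply Lemma 1 with $\varepsilon=0$.

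Otherwise, the Cauchy–Schwarz bound $\mathbb E(\sigma_a+\sigma_b)^2\le(s_a+s_b)^2$ is strict for some pair. The proof of Theorem 3 applies unchanged to constant designs, since they form a convex set containing the uniform design. For them it gives the sequential constant with $(s_a+s_b)^2$ in place of $\mathbb E(\sigma_a+\sigma_b)^2$, which is strictly larger. ∎

### A.7 Proof of Theorem 4

**Context-blind policies.** Uniform allocation with budget $K$ gives $w_a\equiv1$. This dominates every exposure of budget one, so Lemma 1 gives the upper bound.

For the lower bound, let $X$ be uniform on $\{1,\dots,K\}$, with $\mu_a=0$ and $\sigma_a^2(x)=K\mathbf 1\{x=a\}$. One uniformly random arm has $h_a=\Delta=4\sqrt{\log K}$, and the others have $h_a=0$. Assigning context $a$ to arm $a$ gives each arm information one, so the error probability is at most $Ke^{-\Delta^2/4}=K^{-3}$.

A context-blind policy has total information $H$. The Kullback–Leibler divergence from $h=0$, averaged over the best arm, is at most $\Delta^2H/(2K)$. By Pinsker's inequality, its success probability is at most $1/K+\sqrt{\Delta^2H/(4K)}$. At $H=K/(16\log K)$ this equals $1/K+1/2$.

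**Aggregate upper bound.** Put $x_a(w)=s_a^2i_a(w)$, which lies in $[0,1]$ for exposures of budget at most one. Start with $z=0\in\mathbb R^K$. While some design $e$ has $\|(x(e)-z)_+\|_1>\sqrt K$, record $e$ and replace $z$ by the coordinatewise maximum of $z$ and $x(e)$. Since $\|z\|_1\le K$, fewer than $\sqrt K$ designs are recorded.

Run each recorded design for one unit of budget. If none was recorded, run any design for one unit. This costs at most $\sqrt K$ and gives $c\ge1$ and $s_a^2y_a\ge z_a$ in (2).

Now simulate a pooled policy. Whenever it moves to exposure $w$, raise each $s_a^2y_a$ to at least $x_a(w)$ by assigning all units to arm $a$ for as long as needed. This raises $s_a^2y_a$ at rate one. The terminal exposure $w_T$ is itself a design, so the total cost is at most $\|(x(w_T)-z)_+\|_1\le\sqrt K$.

The information (2) then dominates the pooled information at every step, and Lemma 1 applies. Rounding to equal batches costs at most $K+\sqrt K$ extra batches, whose length can be made arbitrarily small.

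**Aggregate lower bound.** We use pointer chasing, in the spirit of Nisan and Wigderson (1993).

*Step 1: the instance.* Let $B$ be the largest integer with $2^B(B^2+1)\le K$. Put
$$N=2^B,\qquad L=\big\lfloor\sqrt{N/(2B)}\big\rfloor,\qquad F=2LB^2,\qquad \Delta^2=24B .$$
There are $N$ nodes $u\in\{0,1\}^B$. Each holds $B$ words $z_1(u),\dots,z_B(u)\in\{0,1\}^B$, and all bits are independent and fair. Define a chain by $u_0=0$ and
$$u_l=\bigoplus_{i=1}^{\min(B,l)}z_i(u_{l-i}).$$

Each bit is represented by a *sign arm* with mean $\pm\Delta$. Each node $u$ also has a *decision arm* with mean $2\Delta+N^{-1}\mathbf 1\{u=u_L\}$. Any remaining arms have mean zero. This defines $\nu$. For large $B$, there are at most $N^2$ sign arms.

Let $X$ be uniform on $\{0,\dots,K\}$, with $\mu_a=0$ and
$$\sigma_a^2(x)=(K+1)\big(\mathbf 1\{x=a\}+F^{-1}\mathbf 1\{x=0\}\big).$$
Then $\Sigma=0$ and
$$\frac1{i_a(w)}=\frac1{w_a(a)}+\frac1{Fw_a(0)}.$$
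In both experiments, we may represent the observations by independent processes $S_a(y)=h_ay+Z_a(y)$, seen up to time $y_a$, where the $Z_a$ are standard Brownian motions.

*Step 2: pooling succeeds.* Use $F$ equal batches, and always assign context $a\ge1$ to arm $a$. In the second half of the experiment, read the nodes $u_0,\dots,u_{L-1}$ in order. To read a node, give context $0$ to each of its $B^2$ sign arms for one batch.

Each such arm then has $y_a\ge1/3$, and we estimate its bit by the sign of $S_a(1/3)$. All these signs are correct except with probability at most $N^2e^{-\Delta^2/6}\le N^{-2}$. Recommending the decision arm of the computed $u_L$ has regret at most $N^{-3}$.

*Step 3: aggregates learn little about most nodes.* In the aggregate experiment, each $y_a$ grows at rate at most $1$, and $\sum_ay_a$ grows at rate at most $F$. Put
$$y_*=(48B^3)^{-2},\qquad H=\frac{Ly_*}{8B}.$$
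Deleting the term $N^{-1}\mathbf 1\{u=u_L\}$ from the observed drifts changes the law of the experiment by at most $\sqrt H/(2N)=o(1)$ in total variation. We do so.

Divide the budget into $\lceil L/(4B)\rceil$ rounds of length at most $y_*/2$. We introduce an observer who sees the policy's history and also *opens* nodes, learning all their bits. The *front* is the least index $f$ for which $u_f$ is unopened. Both $f$ and $u_f$ are known to the observer.

At the start of each round, the observer opens $u_f$ and every node that has a sign arm with $y_a\ge y_*/2$. After the last round, it keeps opening $u_f$, one stage at a time, until $f\ge L-B$. The front advances at each stage, so there are at most $L$ stages in all. The number of opened nodes is therefore at most
$$2FH/y_*+L=L^2B/2+L\le N/2 .$$

Every sign arm of an unopened node has $y_a\le y_*$. Except with probability $2N^2e^{-3B}=o(1)$, all sign arms satisfy $\sup_{y\le y_*}|Z_a(y)|\le\sqrt{6By_*}$. In that case, at all times, every unopened sign arm satisfies
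$$|\Delta S_a(y_a)|\le\Delta^2y_*+\Delta\sqrt{6By_*}\le\frac1{2B^2}.\tag{8}$$

Given the observer's history, the unopened signs are independent with means $\tanh(\Delta S_a(y_a))$. On any history satisfying (8), the words of $u_f$ therefore have density at most $(1+\frac1{2B^2})^{B^2}<2$ relative to the uniform law.

*Step 4: the front moves slowly.* Fix such a history, and condition also on the words of all nodes other than $u_f$. Earlier nodes of the chain are open, so they differ from $u_f$. For $1\le i\le B$, it follows that $u_{f+i}$ equals $z_i(u_f)$ plus, modulo two, a function of $z_1(u_f),\dots,z_{i-1}(u_f)$.

Hence $(u_{f+1},\dots,u_{f+B})$ is a bijective image of the words of $u_f$, and it too has density at most $2$. The set of nodes open after the current stage is determined by the history and has at most $N/2$ elements. So the front advances by more than $B$ with probability at most $2\cdot2^{-B}=2/N$.

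Suppose this never happens. After the last round, $f\le L/4+B<L-B$, and the observer eventually stops with $L-B\le f<L$. At that time $u_L$ is one of $u_{f+1},\dots,u_{f+B}$, while the recommendation is already known. The recommendation is thus correct with conditional probability at most $2/N$.

Overall, the success probability is at most $(2L+2)/N+o(1)=o(1)$. For large $K$, every aggregate policy with budget $H$ has regret at least $1/(2N)>N^{-3}$. Finally, $H\asymp\sqrt K/(\log K)^{8.5}$, which gives the stated bound. ∎

## Appendix B. Algorithm

**Algorithm 1: Pooled adaptive design with an unknown distribution.**

**Input.** The protocol, the prior $\nu$, the loss $\ell$, an enumeration $\pi^1,\pi^2,\dots$ of the simple policies in which $\pi^1$ has one cell, and the level $k=k_n$ of Appendix A.4 (with $k=3$ if $n<n(3)$).

1. Observe the uniformly randomized pilot.
2. Retain those of $\pi^1,\dots,\pi^k$ whose cells all have pilot frequency at least $2/k$.
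3. For each retained policy, form $\hat\phi$ from the pilot's cell frequencies and its arm-by-cell means and covariances.
4. Run a retained policy that minimizes $\mathcal R(\pi,\hat\phi)$, using the pooled estimates (5), and return its decision.
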